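# A complex averaging iteration method of optimal complexity for saddle-point systems with positive semi-definite coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** The real form of a complex symmetric system $(W+\imath T)u=b$, with $W$ and $T$ positive semi-definite, is a saddle-point system with two special properties: equal diagonal blocks and a symmetric positive semi-definite coupling matrix. We determine how much each property reduces the cost of solving it. The diagonal part may be the gradient of any $\mu$-strongly convex function with condition number $\kappa$, and a parameter $\chi\in[1,\kappa]$ measures how unequal its blocks are. If $\|T\|\le\tau\mu$ with $\tau\ge1$, a new explicit splitting iteration halves the error with $O(\kappa^{1/2})$ gradients and $O(\min\{\tau,\tau^{1/2}\chi^{1/4}\})$ products with $T$. For $\kappa,\tau\ge2$ and unrestricted dimension, both counts are optimal among randomized black-box algorithms. In particular, when $\tau=\chi=\kappa$ the complexity has order $\kappa^{3/4}$, whereas general coupling requires order $\kappa$. For solvable, smooth, unconstrained problems without strong convexity, the optimal residual after $k$ steps has order $k^{-4/3}$ instead of $k^{-1}$.

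**Keywords** Complex symmetric linear systems · Saddle-point problems · Splitting iteration · Acceleration · Lower complexity bounds

**Mathematics Subject Classification** 65F10 · 65H10 · 65Y20 · 90C47

## 1 Introduction

We study the iterative solution of

$$\mathcal F(u):=\nabla\Phi(u)+\imath Tu-b=0,\qquad u\in\mathbb C^n, \tag{1.1}$$

where $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and $\Phi:\mathbb C^n\to\mathbb R$ is convex and $L$-smooth, that is, $\nabla\Phi$ is $L$-Lipschitz. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, and gradients refer to the inner product $\langle u,v\rangle=\operatorname{Re}v^*u$.

Write $u=x+\imath y$ and $b=f+\imath g$. For $\Phi(u)=\frac12x^TW_1x+\frac12y^TW_2y$, equation (1.1) becomes

$$\begin{pmatrix}W_1&-T\\T&W_2\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}. \tag{1.2}$$

When $W_1=W_2=W$, this is the complex symmetric system $(W+\imath T)u=b$. Unequal blocks occur in elliptic optimal control. More generally, for $\Phi(u)=\phi(x)+\psi(y)$, equation (1.1) describes the saddle points of

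$$\min_x\max_y\ \phi(x)-f^Tx-y^TTx-\psi(y)+g^Ty. \tag{1.3}$$

The method of Axelsson and Kucherov [3] and the MHSS and PMHSS methods of Bai, Benzi and Chen [4,5] are built on the equality $W_1=W_2$. The parameterized splitting (PS) method of Zhang and Zheng [23] is different. Its splitting matrix can be written as

$$\begin{pmatrix}W_1+2\alpha TW_2^{-1}T&0\\(1-\alpha)T&\frac12W_2\end{pmatrix},$$

and its convergence proof never uses that equality. However, the analysis does not count the work of solving with $W_1+2\alpha TW_2^{-1}T$. This raises two questions. Does equality of the diagonal blocks matter once all the work is counted? Without that equality, does positivity of $T$ still help?

To make the questions precise, assume that

$$\Phi\text{ is }\mu\text{-strongly convex},\qquad \kappa=L/\mu,\qquad 0\preceq T\preceq\tau\mu I, \tag{1.4}$$

and that, for all $d=u-v$ and $p=\nabla\Phi(u)-\nabla\Phi(v)$,

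$$|\langle p,\imath d\rangle|\le\frac{\chi-1}{2\sqrt\chi}\,\langle p,d\rangle. \tag{1.5}$$

For (1.2), condition (1.5) means $\chi^{-1}W_1\preceq W_2\preceq\chi W_1$. It always holds with $\chi=\kappa$ (Lemma 2.2). Thus $\chi=1$ includes the complex symmetric systems, and $\chi=\kappa$ imposes no restriction.

For linear problems with $\chi=1$, PMHSS with inner conjugate gradient solves costs $O(\sqrt{\kappa+\tau})$ products, up to logarithms. For (1.3) with an arbitrary coupling matrix, the optimal cost is of order $(\sqrt\kappa+\tau)\log(1/\varepsilon)$; see [10,12,20] for algorithms and [24] for the lower bound. Kovalev and Borodich [11] separated the gradient count from the product count. Wang and Li [21] applied the HSS iteration to quadratic problems, and [6,15] treat sums of a gradient and a monotone operator. All these bounds for general coupling are linear in $\tau$. The closest gain from positivity that we know of is in decentralized optimization, where a Laplacian constraint $Tx=0$ costs the square root of its condition number [19].

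Our main result answers both questions.

**Theorem 1.1** *Let $\kappa,\tau\ge2$, $1\le\chi\le\kappa$ and $0<\varepsilon\le1/64$, and put*

$$\mathcal N=\min\{\tau,\ \tau^{1/2}\chi^{1/4}\}.$$

*(a) Under (1.4) and (1.5), a deterministic method that knows $\mu,\kappa,\tau,\chi$ approximates the solution $u_\star$ of (1.1) to within $\varepsilon\|u_\star\|$, using*

$$O\big(\sqrt\kappa\,\log(1/\varepsilon)\big)\ \text{gradients}\quad\text{and}\quad O\big(\mathcal N\log(1/\varepsilon)\big)\ \text{products with }T.$$

*(b) No black-box algorithm that succeeds with probability at least $1/2$ in every dimension improves either count by more than an absolute factor, even for the linear systems (1.2).*

Two related results for merely convex $\Phi$ are included in Table 1.

**Table 1** Optimal orders. The first two rows count products per digit of accuracy. The last row gives the residual after $k$ steps when $\|u_\star\|\le R$.

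| Assumptions | Arbitrary coupling | $T=T^T\succeq0$ (this paper) |
|---|---|---|
| Strongly convex, $\Vert T\Vert\le L$ | $\kappa$ [12,24] | $\kappa^{3/4}$ |
| Convex, singular values of $T$ in $[t_{\min},t_{\max}]$, with $L,t_{\max}\gg t_{\min}$ | $\dfrac{L}{t_{\min}}\cdot\dfrac{t_{\max}}{t_{\min}}$ [11] | $\dfrac{L}{t_{\min}}\sqrt{\dfrac{t_{\max}}{t_{\min}}}$ |
| Convex, $\Vert T\Vert\le L$ | $LR/k$ [22]; see also [18] | $LR/k^{4/3}$ |

The method multiplies (1.1) by a complex number close to one, and evaluates each term at its own running average of the iterates. The averaging weights are complex, and are chosen to cancel the phase of that term. Complex scaling is standard for complex symmetric systems [9], and a different complex momentum method appears in [16]. We use the gradient extrapolation of Lan and Zhou [14], and evaluate different terms at different frequencies as in [13,25]. The lower bound combines an alternating chain, in the spirit of [2,19], with moment matching and random rotations, in the spirit of [7,8].

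Section 2 gives the method, its convergence theory and the choice of parameters. Section 3 proves the lower bounds. Section 4 treats semi-definite diagonal blocks, Sect. 5 gives two model problems, and Sect. 6 concludes.

## 2 The CA iteration method

Multiplying (1.1) by $1-\imath\theta$, with $\theta>0$, gives the splitting

$$(1-\imath\theta)\frac\mu2u+(1-\imath\theta)\Big(\nabla\Phi(u)-\frac\mu2u\Big)+(\theta+\imath)Tu=(1-\imath\theta)b. \tag{2.1}$$

We shall need several splittings of this kind, so we consider the general equation

$$Z_0u+\sum_{j=1}^mZ_j\nabla\Phi_j(u)=c \tag{2.2}$$

in a real Euclidean space. Each $\Phi_j$ is convex and $L_j$-smooth, with $L_j>0$. The $Z_j$ are linear maps for which there are $\nu,\sigma_1,\dots,\sigma_m>0$ such that, for all $d=u-v$,

$$\langle Z_0d,d\rangle\ge\nu\|d\|^2,\qquad \langle Z_jd,d\rangle\ge\sigma_j\|d\|^2,\qquad \langle Z_jp_j,d\rangle\ge\sigma_j\langle p_j,d\rangle, \tag{2.3}$$

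where $p_j=\nabla\Phi_j(u)-\nabla\Phi_j(v)$. The left side of (2.2) is continuous and strongly monotone, so there is a unique solution $u_\star$. Except in Corollary 2.7, each $Z_j$ will be a complex scalar, and $Z_j^T$ is then its conjugate.

Put

$$\eta=\frac{3\nu}{8m},\qquad N_j=\left\lceil4\|Z_j\|\sqrt{\frac{mL_j}{\sigma_j\nu}}\,\right\rceil. \tag{2.4}$$

For each $j$, divide $[0,1)$ into consecutive intervals $I_{j,k}$ of lengths

$$h_{j,k}=\frac{2k}{N_j(N_j+1)},\qquad k=1,\dots,N_j.$$

**The Complex Averaging (CA) Iteration Method** (one cycle). Given $u^0$, set $\bar v_j^0=w_j^0=u^0$ and $p_j^{-1}=p_j^0=\nabla\Phi_j(u^0)$. Let $t$ increase from $0$ to $1$. For $t\in I_{j,k}$ write

$$o_j(t)=Z_j\Big(p_j^{k-1}+\frac{k-1}{k}\big(p_j^{k-1}-p_j^{k-2}\big)\Big)+\frac{\eta}{h_{j,k}}\big(v(t)-\bar v_j^{k-1}\big),$$

and determine $v(t)$ from

$$Z_0v(t)+\sum_{j=1}^mo_j(t)=c. \tag{2.5}$$

At the end of $I_{j,k}$, let $\bar v_j^k$ be the mean of $v$ over $I_{j,k}$, and set

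$$w_j^k=(3Z_j^T+\sigma_jkI)^{-1}\big(3Z_j^T\bar v_j^k+\sigma_jk\,w_j^{k-1}\big),\qquad p_j^k=\nabla\Phi_j(w_j^k). \tag{2.6}$$

Return $u^+=\int_0^1v(t)\,dt$.

The function $v$ is constant on each interval of the common refinement of the $m$ partitions. A cycle therefore has at most $\sum_jN_j$ steps and stores $O(m)$ vectors. For scalar $Z_j$, (2.5) and (2.6) require only division by complex numbers. The last gradient $p_j^{N_j}$ is used only in the proof, so a cycle evaluates $\nabla\Phi_j$ exactly $N_j$ times.

**Lemma 2.1** ([17, Sect. 2.1]) *Let $\Phi$ be convex and $L$-smooth. Put $d=u-v$, $p=\nabla\Phi(u)-\nabla\Phi(v)$ and $D(u,v)=\Phi(u)-\Phi(v)-\langle\nabla\Phi(v),d\rangle$. Then*

$$\frac{\|p\|^2}{2L}\le D(u,v)\le\min\Big\{\langle p,d\rangle,\ \frac L2\|d\|^2\Big\}.$$

*If $\Phi$ is also $\mu$-strongly convex, then $(\mu+L)\langle p,d\rangle\ge\mu L\|d\|^2+\|p\|^2$.*

**Lemma 2.2** *Every $\mu$-strongly convex, $L$-smooth $\Phi$ satisfies (1.5) with $\chi=\kappa$. For (1.2) with $W_1,W_2\succ0$, condition (1.5) is equivalent to $\chi^{-1}W_1\preceq W_2\preceq\chi W_1$.*

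*Proof* The vectors $d$ and $\imath d$ are orthogonal and have the same length. By Lemma 2.1 and the arithmetic-geometric mean inequality,

$$\langle p,d\rangle^2+\langle p,\imath d\rangle^2\le\|p\|^2\|d\|^2\le\frac{(\kappa+1)^2}{4\kappa}\langle p,d\rangle^2.$$

This proves the first claim.

For (1.2) and $d=x+\imath y$, we have $\langle p,\imath d\rangle=x^T(W_2-W_1)y$ and $\langle p,d\rangle=x^TW_1x+y^TW_2y$. Diagonalize $W_1$ and $W_2$ by a common congruence. The largest modulus of the quotient is then the maximum of $|\lambda-1|/(2\sqrt\lambda)$ over the eigenvalues $\lambda$ of $W_1^{-1}W_2$. This proves the second claim. ∎

The next estimate involves one term at a time. This is what allows the terms to be evaluated at unrelated frequencies.

**Lemma 2.3** *Under (2.3) and (2.4), for every $j$,*

$$\int_0^1\big\langle o_j(t)-Z_j\nabla\Phi_j(u_\star),\,v(t)-u_\star\big\rangle\,dt\ge-\frac59\,\eta\,\|u^0-u_\star\|^2.$$

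*Proof* Drop the index $j$, and put

$$p_\star=\nabla\Phi(u_\star),\quad e^k=\bar v^k-u_\star,\quad \Delta^k=p^k-p^{k-1},\quad D_k=D(w^k,u_\star),\quad \gamma_k=\frac{\sigma h_1k^2}{3}.$$

Also put $h_0=0$ and $e^{N+1}=0$. Since $h_k=kh_1$, Jensen's inequality shows that the integral over $I_k$ is at least

$$h_k\langle Z(p^k-p_\star),e^k\rangle-h_k\langle Z\Delta^k,e^k\rangle+h_{k-1}\langle Z\Delta^{k-1},e^k\rangle+\eta\langle e^k-e^{k-1},e^k\rangle. \tag{2.7}$$

By (2.6), $Z^T(\bar v^k-w^k)=\frac{\sigma k}{3}(w^k-w^{k-1})$. Hence the first term of (2.7) equals

$$\gamma_k\langle p^k-p_\star,w^k-w^{k-1}\rangle+h_k\langle Z(p^k-p_\star),w^k-u_\star\rangle.$$

The first inner product is $D_k-D_{k-1}+D(w^{k-1},w^k)$. The second is at least $\sigma D_k$, by (2.3) and Lemma 2.1. Moreover $\gamma_k+\sigma h_k\ge\gamma_{k+1}$ for $k\ge1$. Therefore

$$h_k\langle Z(p^k-p_\star),e^k\rangle\ge\gamma_{k+1}D_k-\gamma_kD_{k-1}+\frac{\gamma_k}{2L}\|\Delta^k\|^2.$$

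Now sum (2.7) over $k$, using

$$2\sum_{k=1}^N\langle e^k-e^{k-1},e^k\rangle=-\|e^0\|^2+\sum_{k=0}^N\|e^{k+1}-e^k\|^2.$$

The whole integral is at least

$$-\gamma_1D_0-\frac\eta2\|e^0\|^2+\sum_{k=1}^N\Big(\frac{\gamma_k}{2L}\|\Delta^k\|^2+h_k\langle Z\Delta^k,e^{k+1}-e^k\rangle+\frac\eta2\|e^{k+1}-e^k\|^2\Big).$$

By (2.4), $h_1\le2/N^2\le\eta\sigma/(3L\|Z\|^2)$. Thus $h_k^2\|Z\|^2\le\eta\gamma_k/L$, and every summand is nonnegative. Finally, $\sigma\le\|Z\|$ gives

$$\gamma_1D_0\le\frac{\sigma h_1L}{6}\|e^0\|^2\le\frac\eta{18}\|e^0\|^2.\qquad∎$$

**Theorem 2.4** *Under (2.3) and (2.4), one CA cycle satisfies $\|u^+-u_\star\|\le\frac12\|u^0-u_\star\|$ for every $u^0$.*

*Proof* Subtract (2.2) at $u_\star$ from (2.5), take the inner product with $v(t)-u_\star$, and integrate. Jensen's inequality and Lemma 2.3 give

$$\nu\|u^+-u_\star\|^2\le\nu\int_0^1\|v-u_\star\|^2dt\le\frac59m\eta\|u^0-u_\star\|^2=\frac5{24}\nu\|u^0-u_\star\|^2.\qquad∎$$

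It remains to choose $\theta$. A larger $\theta$ makes the term $(\theta+\imath)T$ cheaper, but the rotated gradient must remain monotone.

**Theorem 2.5** *Assume (1.4) and (1.5), with $\tau\ge1$. The error in (1.1) can be halved with at most $\lceil13\sqrt\kappa\,\rceil$ gradients and at most*

$$\min\big\{\lceil13\,\tau^{1/2}\chi^{1/4}\rceil,\ \lceil16\tau\rceil+7\big\}$$

*products with $T$.*

*Proof* First use (2.1) with $\theta=1/(2\sqrt\chi)$. Here $m=2$, $\nu=\mu/2$, and

$$\Phi_1=\Phi-\tfrac\mu4\|u\|^2,\quad Z_1=1-\imath\theta,\qquad \Phi_2=\tfrac12\langle Tu,u\rangle,\quad Z_2=\theta+\imath.$$

For $p_1=p-\frac\mu2d$ we have $\langle p_1,\imath d\rangle=\langle p,\imath d\rangle$ and $\langle p_1,d\rangle\ge\frac12\langle p,d\rangle$. Hence (1.5) gives $|\langle p_1,\imath d\rangle|\le\sqrt\chi\langle p_1,d\rangle$, and

$$\langle Z_1p_1,d\rangle=\langle p_1,d\rangle+\theta\langle p_1,\imath d\rangle\ge\tfrac12\langle p_1,d\rangle.$$

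Also $\langle Z_2Td,d\rangle=\theta\langle Td,d\rangle$. So (2.3) holds with $\sigma_1=1/2$ and $\sigma_2=\theta$. Since $|Z_j|^2\le5/4$,

$$N_1\le\big\lceil4\sqrt{10\kappa}\,\big\rceil,\qquad N_2\le\Big\lceil4\sqrt{10\tau\sqrt\chi}\,\Big\rceil.$$

For the other bound, take $\theta=1/(2\tau)$ and write (1.1) as

$$\frac\mu2u+\big(\nabla\Phi(u)-\mu u\big)+(\theta+\imath)Tu+\Big(\frac\mu2I-\theta T\Big)u=b. \tag{2.8}$$

This has the form (2.2) with $m=3$, $\nu=\mu/2$, $Z_1=Z_3=1$, $\sigma_1=\sigma_3=1$, $\sigma_2=\theta$ and $L_3=\mu/2$. Now $N_1\le\lceil4\sqrt{6\kappa}\,\rceil$, $N_2\le\lceil4\sqrt{15}\,\tau\rceil$ and $N_3=7$. Apply Theorem 2.4 to whichever splitting needs fewer products. ∎

Starting from $u^0=0$ and performing $\lceil\log_2(1/\varepsilon)\rceil$ cycles proves Theorem 1.1(a).

**Corollary 2.6** *In (1.3), let $\phi,\psi$ have strong convexity constants $\mu_1,\mu_2>0$ and condition numbers $\kappa_1,\kappa_2$. Let $0\preceq T\preceq\tau\sqrt{\mu_1\mu_2}\,I$ with $\tau\ge1$, and put $\kappa=\max\{\kappa_1,\kappa_2\}$. The error in the norm $(\mu_1\|x\|^2+\mu_2\|y\|^2)^{1/2}$ can be halved with $O(\sqrt{\kappa_1})$ gradients of $\phi$, $O(\sqrt{\kappa_2})$ gradients of $\psi$, and $O(\min\{\tau,\tau^{1/2}\kappa^{1/4}\})$ products with $T$.*

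*Proof* Scaling $x$ and $y$ by reciprocal factors leaves $T$ unchanged, so we may assume $\mu_1=\mu_2=\mu$. In (2.1), with $\theta=1/(2\sqrt\kappa)$, split $\Phi-\frac\mu4\|u\|^2$ into

$$\phi(x)-\tfrac\mu2\|x\|^2+\tfrac\mu8\|u\|^2\qquad\text{and}\qquad\psi(y)-\tfrac\mu2\|y\|^2+\tfrac\mu8\|u\|^2.$$

These functions have condition numbers at most $4\kappa_1$ and $4\kappa_2$. By Lemma 2.2, both satisfy (2.3) with $\sigma=1/2$. In (2.8), split the second term into its $x$ and $y$ parts. Theorem 2.4 gives the counts. ∎

Symmetry of $T$ can be replaced by a sector condition.

**Corollary 2.7** *In (1.3), let $\Phi=\phi+\psi$ be as in (1.4) and (1.5), but allow $T=T_s+T_a$, with symmetric part $T_s$ and skew-symmetric part $T_a$. Assume $0\preceq T_s\preceq\tau\mu I$, $\tau\ge1$, and*

$$|x^TT_ay|\le\vartheta\,(x^TT_sx)^{1/2}(y^TT_sy)^{1/2}\qquad\text{for all }x,y.$$

*Then the error can be halved with $O(\sqrt\kappa)$ gradients and $O((1+\vartheta)\tau^{1/2}\chi^{1/4})$ products with $T$ and $T^T$.*

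*Proof* The term $\imath Tu$ in (1.1) is replaced by $Gu=(-T^Ty,Tx)$. Take $\theta=1/(2\sqrt\chi)$ and $H=\operatorname{diag}(T_s,T_s)$. Then

$$(1-\imath\theta)G=\theta H+G',\qquad G'=G+\theta\operatorname{diag}(T_a,-T_a).$$

The matrix $G'$ is skew-symmetric, and $|\langle G'u,v\rangle|\le C\langle Hu,u\rangle^{1/2}\langle Hv,v\rangle^{1/2}$ with $C=1+2\vartheta$.

Solve two copies of the equation together, and put $E(u,u')=(-u',u)$. The matrices $A_\pm=\frac12(CH\mp EG')$ are symmetric, commute with $E$, and satisfy $0\preceq A_\pm\preceq CH$. With $Z_\pm=(\theta/C)I\pm E$,

$$\theta H+G'=Z_+A_++Z_-A_-.$$

Both terms satisfy (2.3) with $\sigma=\theta/C$. Use them in place of $(\theta+\imath)T$ in (2.1), and apply Theorem 2.4 twice. ∎

## 3 Limits of acceleration

We now show that no Krylov subspace method, and no other black-box method, improves these orders. An algorithm may be any measurable, possibly randomized, procedure. It knows the parameters and the right-hand side, and learns about the unknown matrix only through products with adaptively chosen vectors. Its vectors need not lie in any Krylov subspace.

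One complex product amounts to two real products. For a real subspace $\mathcal L$ and a complex vector $w$, $\operatorname{dist}(w,\mathcal L)$ means the distance to $\mathcal L+\imath\mathcal L$.

**Lemma 3.1** *Let $S$ be a symmetric matrix and $\Pi$ an orthogonal projector on $\mathbb R^d$. Let $\mathcal L_0\subset\dots\subset\mathcal L_q$ be $\Pi$-invariant subspaces with $S\mathcal L_l\subset\mathcal L_{l+1}$ for $l<q$. Let $f\in\mathcal L_0$, $w\in\mathbb C^d$ and $M\ge14d(q+2)$. Let $Q$ be Haar distributed among the orthogonal maps of $\mathbb R^d\otimes\mathbb R^M$ that commute with $\Pi\otimes I$.*

*Suppose that an algorithm receives $\Pi\otimes I$ and $Q(f\otimes e_1)$, and makes $q$ real products with $Q(S\otimes I)Q^T$. Then its output $u$ satisfies*

$$\|u-Q(w\otimes e_1)\|\ge\tfrac12\operatorname{dist}(w,\mathcal L_q)$$

*with probability at least $9/10$.*

*Proof* Fix the random seed of the algorithm. We reveal $Q$ on a growing $(\Pi\otimes I)$-invariant subspace $\mathcal E$, beginning with $\mathcal L_0\otimes e_1$. We maintain the following property: given everything revealed, $Q$ is uniformly distributed among the admissible maps with the revealed restriction to $\mathcal E$. Revealing $Q$ on a larger invariant subspace, chosen from the revealed data, preserves this property.

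Let $v$ be a real vector determined by the revealed data. The component of $Q^Tv$ in $\mathcal E$ is known. Its components in $\mathcal E^\perp\cap\operatorname{range}(\Pi\otimes I)$ and $\mathcal E^\perp\cap\operatorname{null}(\Pi\otimes I)$ have known lengths and independent uniform directions. If a length is zero, draw a fresh direction, and omit any zero-dimensional space. Multiply the directions by independent chi-distributed radii of the appropriate dimensions, and add an independent standard Gaussian vector in $\mathcal E$. This produces a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times M}$, independent of the past, such that

$$Q^Tv\in\mathcal E+\mathbb R^d\otimes\operatorname{rowspan}\Gamma.$$

Reveal $\Gamma$, and reveal $Q$ on this larger space. The property is preserved, because $\Gamma$ contains no information about $Q$ beyond $Q^Tv$, and $Q^Tv$ is determined by the new restriction.

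Apply this construction to the $l$th query, and then enlarge $\mathcal E$ by $\mathcal L_l\otimes e_1$. By induction,

$$\mathcal E=\mathcal L_l\otimes e_1+\mathbb R^d\otimes\mathcal Z,$$

where $\mathcal Z$ is spanned by the Gaussian rows obtained so far. This space contains $(S\otimes I)Q^Tv$, so the revealed data determine the answer to the query.

Finally, apply the construction to the real and imaginary parts of $u$. Then $Q^Tu$ is orthogonal to $\mathcal L_q^\perp\otimes\mathcal Z^\perp$, where $\mathcal Z$ is spanned by $d(q+2)$ independent Gaussian vectors. The error is therefore at least $\operatorname{dist}(w,\mathcal L_q)\operatorname{dist}(e_1,\mathcal Z)$. The squared projection of $e_1$ onto $\mathcal Z$ has mean at most $1/14$. By Markov's inequality, it exceeds $3/4$ with probability less than $1/10$. ∎

The following tridiagonal example is classical; compare [17].

**Lemma 3.2** *Let $B_d=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{d\times d}$, $\gamma>0$ and $\lambda\in\mathbb C\setminus(-\infty,0]$. Put $w=(\lambda I+\frac\gamma4B_d)^{-1}e_1$ and $\mathcal L_l=\operatorname{span}\{e_1,\dots,e_{l+1}\}$. Then*

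$$\lim_{d\to\infty}\frac{\operatorname{dist}(w,\mathcal L_l)}{\|w\|}\ge\exp\Big(-2(l+1)\sqrt{|\lambda|/\gamma}\Big).$$

*Proof* Choose $\omega$ with $\operatorname{Re}\omega>0$ and $\sinh^2(\omega/2)=\lambda/\gamma$. Then $w_j$ is proportional to $e^{-j\omega}-e^{-(2d+2-j)\omega}$, so the limit is $e^{-(l+1)\operatorname{Re}\omega}$. Now use $\frac12\operatorname{Re}\omega\le|\sinh(\omega/2)|$. ∎

To obtain the factor $\chi^{1/4}$, we replace each link of this chain by a block. The block transmits the solution with little loss, but many products are needed to cross it.

**Lemma 3.3** *Let $0\le\beta\le1$, $3\le s\le\tau/4$ and $r=\lfloor\frac12\sqrt{\tau/s}\rfloor$. There are a symmetric matrix $T_0$ with spectrum in $[\beta,\tau]$ and orthonormal vectors $a,a'$ such that*

$$a^TT_0^la'=0\qquad(0\le l\le r).$$

*Moreover, $R_0=(I+T_0^2)^{-1}$ satisfies*

$$a^TR_0a=a'^TR_0a'=\frac{\rho_++\rho_-}{2},\qquad a^TR_0a'=\frac{\rho_+-\rho_-}{2},$$

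*where $\rho_+\ge1/4$ and $0<\rho_-\le1/(1+s^2)$.*

*Proof* Let $P$ be the Chebyshev polynomial of degree $r\ge1$ for $[s,\tau]$, with extreme points $\xi_0,\dots,\xi_r$. Let $\ell_0,\dots,\ell_r$ be the values at $\beta$ of the Lagrange basis for these points. Both $\ell_j$ and $P(\xi_j)=\pm1$ alternate in sign. Hence

$$\sum_j|\ell_j|=|P(\beta)|\le|P(0)|=\cosh\big(2r\operatorname{artanh}\sqrt{s/\tau}\big)\le\cosh1.1<3.$$

Write $\ell_j^\pm=\max\{\pm\ell_j,0\}$. Since $\sum_j\ell_j=1$, we have $\Lambda:=\sum_j\ell_j^+=1+\sum_j\ell_j^-\le2$. Define $T_0=\operatorname{diag}(\beta,\xi_0,\dots,\xi_r)$ and

$$z_+=\Lambda^{-1/2}\Big(1,\sqrt{\ell_0^-},\dots,\sqrt{\ell_r^-}\Big)^T,\qquad z_-=\Lambda^{-1/2}\Big(0,\sqrt{\ell_0^+},\dots,\sqrt{\ell_r^+}\Big)^T.$$

These are unit vectors with disjoint supports. Put $a=(z_++z_-)/\sqrt2$ and $a'=(z_+-z_-)/\sqrt2$. For $l\le r$,

$$2\Lambda\,a^TT_0^la'=\beta^l-\sum_j\ell_j\xi_j^l=0.$$

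The formulas for $R_0$ hold with $\rho_\pm=z_\pm^TR_0z_\pm$. The first coordinate gives $\rho_+\ge1/(\Lambda(1+\beta^2))\ge1/4$, and $\xi_j\ge s$ gives the bound on $\rho_-$. ∎

**Theorem 3.4** *Let $k\ge0$ be an integer.*

*(a) Let $\tau\ge2$, $\chi\ge1$ and $0\le\beta\le1$. Suppose that an algorithm knows $W_1,W_2$ completely and makes at most $k$ products with $T$. Then there is a system (1.2), with $f\ne0$, $g=0$, $W_1$ diagonal, and*

$$\mu I\preceq W_1\preceq\chi\mu I,\qquad W_2=\mu I,\qquad\beta\mu I\preceq T\preceq\tau\mu I,$$

*on which, with probability at least $9/10$,*

$$\|u-u_\star\|\ge\tfrac1{32}\,e^{-64k/\mathcal N}\|u_\star\|.$$

*(b) Let $\kappa\ge2$. If an algorithm evaluates at most $k$ gradients, the same conclusion holds, with exponent $-6k/\sqrt\kappa$, for some system with $T=0$ and $\mu I\preceq W_1=W_2\preceq\kappa\mu I$. One may also take $W_2=\mu I$ instead.*

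*Proof* Normalize $\mu=1$. In each case we construct a system and subspaces as in Lemma 3.1 such that $\operatorname{dist}(u_\star,\mathcal L_{2k})/\|u_\star\|$ is at least $1/16$ times the stated exponential. The known blocks will be linear combinations of $I$ and $\Pi$, so the enlarged and rotated system has solution $Q(u_\star\otimes e_1)$. Lemma 3.1 then applies, and averaging over $Q$ gives a fixed hard system.

For (a), put $s=\min\{\sqrt\chi,\tau/4\}$. Then $\mathcal N\le2\sqrt{s\tau}$.

*Case 1: $s\ge3$.* Let $T$ be block diagonal, with $J$ copies of the matrix $T_0$ of Lemma 3.3. Denote by $a_j,a_j'$ the copies of $a,a'$ in block $j$. Put

$$\pi_j=\frac{a_j'-a_{j+1}}{\sqrt2},\qquad\Pi=\sum_{j=1}^{J-1}\pi_j\pi_j^T,\qquad W_1=I+(s^2-1)\Pi,\qquad f=a_1.$$

The $\pi_j$ are orthonormal, so $\Pi$ is an orthogonal projector. In a suitable orthonormal basis, $W_1$ is diagonal with entries $1$ and $s^2$. System (1.2) reduces to

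$$(W_1+T^2)x=a_1,\qquad y=-Tx. \tag{3.1}$$

Set $c_0=1$, $c_J=0$, and $c_j=\frac{s^2-1}{2}(a_j'-a_{j+1})^Tx$ for $0<j<J$. The $j$th block of (3.1) gives

$$x_j=R_0(c_{j-1}a-c_ja').$$

Substituting this into the definition of $c_j$ yields

$$c_{j-1}+c_{j+1}=2c_j\cosh\omega,\qquad\cosh\omega=1+\frac{2\rho_-+2/(s^2-1)}{\rho_+-\rho_-},$$

with $\omega>0$. Since $\rho_+-\rho_-\ge3/20$, we have $\cosh\omega-1\le27/s^2$, and therefore $\omega\le8/s$.

The recurrence has the solution $c_j=\sinh((J-j)\omega)/\sinh(J\omega)$. As $J\to\infty$, this sequence converges in $\ell^2$ to $(e^{-j\omega})$. Thus the blocks $(I-\imath T_0)x_j$ of $u_\star$ converge in $\ell^2$ to a nonzero geometric sequence with ratio $e^{-\omega}$.

For $l=p(r+1)+i$ with $0\le i\le r$, let $\mathcal L_l$ consist of the first $p$ blocks together with

$$\operatorname{span}\{a_{p+1},Ta_{p+1},\dots,T^ia_{p+1}\}.$$

These spaces are nested, $f\in\mathcal L_0$, and $T\mathcal L_l\subset\mathcal L_{l+1}$. For $j\le p$ we have $\pi_j\in\mathcal L_l$. For $j>p$, Lemma 3.3 gives $\pi_j\perp\mathcal L_l$. Hence $\mathcal L_l$ is $\Pi$-invariant.

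For $l=2k$ we have $p\le4k\sqrt{s/\tau}$, and $\mathcal L_{2k}$ lies in the first $p+1$ blocks. Therefore

$$\liminf_{J\to\infty}\frac{\operatorname{dist}(u_\star,\mathcal L_{2k})}{\|u_\star\|}\ge e^{-(p+1)\omega}\ge e^{-8/3}e^{-32k/\sqrt{s\tau}}\ge e^{-8/3}e^{-64k/\mathcal N}.$$

Since $e^{-8/3}>1/16$, a sufficiently large $J$ has the required property.

*Case 2: $s<3$.* Take $\Pi=0$, $W_1=I$, $f=e_1$ and $T=\beta I+\frac{\tau-\beta}{4}B_d$. Apply Lemma 3.2 with $\lambda=\beta-\imath$, $\gamma=\tau-\beta$, $l=2k$ and large $d$. The required estimate follows from

$$2\sqrt{|\lambda|/\gamma}\le3.4/\sqrt\tau\le\min\{8/3,\ 12/\mathcal N\}.$$

For (b), take $\Pi=0$, $f=e_1$, $g=0$ and the unknown matrix $W_1=I+\frac{\kappa-1}{4}B_d$. For either choice of $W_2$, the solution is $W_1^{-1}e_1$. Apply Lemma 3.2 and use $2/\sqrt{\kappa-1}\le\min\{2,3/\sqrt\kappa\}$. ∎

By Lemma 2.2, these systems satisfy (1.5). For $\varepsilon\le1/64$ we have $\log\frac1{32\varepsilon}\ge\frac16\log\frac1\varepsilon$. This proves Theorem 1.1(b).

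The same systems show that the three counts in Corollary 2.6 are optimal when $\kappa_1,\kappa_2,\tau\ge2$; the substitution $(x,y)\mapsto(y,-x)$ exchanges the diagonal blocks. Taking $\beta=1$ shows that order $\kappa^{3/4}$ is necessary even when all three blocks have their spectra in $[\mu,L]$.

The matrix in (3.1) is the inner matrix of the PS method at $\alpha=1/2$, and the argument of Case 1 applies to $x$ alone. The cost of unequal diagonal blocks is therefore already present in that inner solve.

## 4 Semi-definite diagonal blocks

We now drop strong convexity. First let $T$ be definite.

**Theorem 4.1** *Let $\Phi$ be convex and $L$-smooth, and let $0\prec t_{\min}I\preceq T\preceq t_{\max}I$, with $L,t_{\max}\ge4t_{\min}$. For $0<\varepsilon\le1/200$, relative error $\varepsilon$ in (1.1) is attained with*

$$O\Big(\frac{L}{t_{\min}}\log\frac1\varepsilon\Big)\ \text{gradients}\quad\text{and}\quad O\Big(\frac{L}{t_{\min}}\sqrt{\frac{t_{\max}}{t_{\min}}}\,\log\frac1\varepsilon\Big)\ \text{products}.$$

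*Both counts are optimal in the sense of Theorem 1.1(b).*

*Proof* Write $t=t_{\min}$, $\lambda=t^2/(4L)$ and $\theta=t/(2L)$. Multiplying (1.1) by $1-\imath\theta$ gives

$$(1-\imath\theta)(\imath t-\lambda)u+(1-\imath\theta)\big(\nabla\Phi(u)+\lambda u\big)+(\theta+\imath)(T-tI)u=(1-\imath\theta)b.$$

The first coefficient has real part $\theta t-\lambda=\lambda$. Lemma 2.2, applied to $\Phi+\frac\lambda2\|u\|^2$, gives $|\langle p,\imath d\rangle|\le(L/t)\langle p,d\rangle$ for that function. So (2.3) holds with $\nu=\lambda$, $\sigma_1=1/2$ and $\sigma_2=\theta$. Theorem 2.4 gives the upper bounds.

For the lower bounds, put

$$\ell=\frac L2,\qquad\beta=\frac{2t}{\ell}\le1,\qquad\mu=\frac{t^2}{\ell(1+\beta^2)}\le\frac{2t^2}{L}.$$

Given $0\preceq V\preceq\frac L4I$ and $0\preceq S\preceq\frac{t_{\max}}4I$, consider (1.2) with the blocks

$$\widehat W_1=\begin{pmatrix}V&V\\V&V+\ell I\end{pmatrix},\qquad\widehat W_2=\begin{pmatrix}\ell I&0\\0&0\end{pmatrix},\qquad\widehat T=\begin{pmatrix}S+tI&S\\S&S+tI\end{pmatrix},$$

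and right-hand sides $(f,f)$ and $0$. This system satisfies the hypotheses. Let its solution be $\hat u_\star=(x_1,x_2)+\imath(y_1,y_2)$, and put $x=x_1+x_2$, $y=y_1+y_2$.

Subtracting the equations in pairs gives $\ell x_2=t(y-2y_1)$ and $\ell y_1=-t(x-2x_2)$. Equivalently,

$$tx_2=\mu(y+\beta x),\qquad ty_1=\mu(\beta y-x). \tag{4.1}$$

The first and fourth equations then become

$$(V+\mu I)x-(S+\beta\mu I)y=f,\qquad(S+\beta\mu I)x+\mu y=0. \tag{4.2}$$

By (4.1), $\|(x_2,y_1)\|\le\frac12\|(x,y)\|$, so $\|\hat u_\star\|\le2\|(x,y)\|$. Adding the two halves of an approximation to $\hat u_\star$ with relative error $\varepsilon$ therefore solves (4.2) with relative error at most $3\varepsilon$. A product with $\widehat T$ or $\widehat W_1$ costs one product with $S$ or $V$, respectively.

The hard systems of Theorem 3.4(a), with $\chi=L/(4\mu)\ge2$ and $\tau=t_{\max}/(4\mu)\ge2$, have the form (4.2). For these parameters,

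$$\mathcal N\ge\frac15\cdot\frac Lt\sqrt{\frac{t_{\max}}{t}}.$$

This proves the product bound.

For the gradient bound, take $S=0$, $V=\frac L{16}B_d$ and $f=e_1$. Then (4.2) reads $(2t^2L^{-1}I+V)x=e_1$, $y=-\beta x$. Apply Lemmas 3.1 and 3.2 with $V$ as the unknown matrix. The exponent per product in Lemma 3.2 is $4\sqrt2\,t/L$, which gives the claim. ∎

Finally, neither part need be definite. The proof uses the accumulated regularization of [1].

**Theorem 4.2** *Consider the equations (1.1) in which $\Phi$ is convex and $L$-smooth, $0\preceq T\preceq LI$, and some solution satisfies $\|u_\star\|\le R$. With at most $k\ge1$ gradients and $k$ products, a deterministic method attains*

$$\|\mathcal F(u)\|=O\big(LR\,k^{-4/3}\big).$$

*In unrestricted dimension this order is optimal, also among randomized algorithms that succeed with probability at least $1/2$.*

*Proof* Put $\mathcal F_0=\mathcal F$, $u_0=0$ and $u_0^\star=u_\star$. For $j=1,\dots,J$, let

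$$\lambda_j=2^{j-J}L,\qquad\mathcal F_j(u)=\mathcal F_{j-1}(u)+\lambda_j(u-u_{j-1}).$$

Let $u_j^\star$ be the zero of $\mathcal F_j$, and obtain $u_j$ by two CA cycles for $\mathcal F_j$, starting from $u_{j-1}$. By Theorem 2.5 with $\chi=\kappa=3L/\lambda_j$, stage $j$ costs $O((L/\lambda_j)^{3/4})$ gradients and products. The total cost is $O(2^{3J/4})$.

Monotonicity of $\mathcal F_{j-1}$ gives $\langle u_{j-1}-u_j^\star,u_j^\star-u_{j-1}^\star\rangle\ge0$, and hence $\|u_{j-1}-u_j^\star\|\le\|u_{j-1}-u_{j-1}^\star\|$. By induction,

$$\|u_j-u_j^\star\|\le4^{-j}R,\qquad\|u_j-u_{j-1}\|\le5\cdot4^{-j}R.$$

Thus $\|u_J-u_{j-1}\|\le\frac{20}{3}4^{-j}R$. Since $\mathcal F_J$ is $4L$-Lipschitz,

$$\|\mathcal F(u_J)\|\le4L\cdot4^{-J}R+\sum_{j=1}^J\lambda_j\|u_J-u_{j-1}\|\le9\cdot2^{-J}LR.$$

Choose the largest $J$ allowed by the budget. If the budget does not allow $J=1$, return $0$, whose residual is at most $2LR$.

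For the lower bound, apply Theorem 3.4(a) with $\tau=\chi=2k^{4/3}$ and $\mu=L/\tau$, and scale $f$ so that $\|u_\star\|=R$. Then $\mathcal N\ge k$, so the error is at least an absolute multiple of $R$. The conclusion follows from $\|\mathcal F(u)\|\ge\mu\|u-u_\star\|$. ∎

## 5 Model problems

The following counts are consequences of Theorem 2.5. No numerical experiments are reported.

*Example 5.1* Let $T$ be the five-point Dirichlet Laplacian with mesh size $h$, so that $\|T\|\le8h^{-2}$. Let $W_1,W_2$ be diagonal with entries in $[1,\kappa]$. Then (1.2) is the optimality system of a distributed control problem with variable weights. The CA method needs $O(h^{-1}\kappa^{1/4})$ applications of $T$ per digit. The bound for general coupling is $O(h^{-2})$.

*Example 5.2* Consider the nonlinear complex symmetric system

$$\big[(W+\imath T)u\big]_l+a(|u_l|)\,u_l=b_l,\qquad a(r)=\frac{a_0r^2}{1+r^2},$$

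with $W\succeq\mu I$, $0\preceq T\preceq\tau\mu I$, $\tau\ge1$ and $a_0\ge0$. Each nonlinear term is a gradient. Its real $2\times2$ Jacobian has the eigenvalues $a(r)$ and $a(r)+ra'(r)\in[a(r),3a(r)]$. Summing over $l$ and integrating along segments gives (1.5) with $\chi=3$. Hence $O(\sqrt\tau)$ products with $T$ per digit suffice from any initial guess, however large $a_0$ is.

## 6 Conclusions

Under the assumptions of Theorem 1.1, both special properties of complex symmetric systems have a definite effect on complexity. With equal diagonal blocks, a positive semi-definite coupling reduces the number of products from order $\tau$ to order $\sqrt\tau$. Unequal blocks cost a further factor $\chi^{1/4}$, until the general bound $\tau$ is reached. The CA method attains this count together with the optimal number of gradients, without inner linear solves.

The method requires bounds on the problem parameters. The lower bounds concern black-box access in high dimension, and do not restrict methods such as multigrid that use the entries of a particular $T$.
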